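\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\Rev}{\mathsf{R}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Auctions under Privacy-Preserving Noise}
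\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller allocates a good on the basis of reports that have been randomly altered to protect the bidders. We ask how small the seller can make the probability that noise changes the winner (noise sensitivity). Types are independent. Each report is altered with probability at most $\delta$, by randomized response on equally likely types, by resampling from the prior, or, if $\delta\le 1/2$, by any reversible channel. For finite type spaces and any number of bidders, the interim allocation determines the least noise sensitivity of a lottery over rules up to a factor $1+\delta$, and both bounds are sharp. For symmetric bidders under randomized response, we find the exact large-market frontier between revenue and noise sensitivity: all of it when values are convex in rank, and its top segment for any increasing values on finitely many types. With a continuum of types and any number of bidders, selling to the highest report is the stablest anonymous rule that always sells.
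\end{abstract}

\tableofcontents

\section{Introduction}

An auction asks bidders to disclose what a good is worth to them. A seller who keeps this information can use it to set the next reserve price, so bidders have reason to want their reports obscured. One remedy, which needs no trusted third party, is to alter each report at random before the seller sees it. The remedy has a cost beyond lost revenue. The good may go to someone other than the bidder who would have won on the true reports.

\citet{PE} proposed to treat the probability that noise changes the outcome, the \emph{noise sensitivity} of a mechanism, as a design objective. They minimize it subject to a revenue target, for a public good and binary types, and find that threshold rules are asymptotically optimal. They close by asking about private goods, and they observe that their Fourier methods lose precision on richer type spaces. This paper takes up both matters.

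The private-good problem calls for different tools. With $n$ bidders there are $n+1$ outcomes. The winner is decided by extreme reports rather than by an average, and a stable rule may give a few bidders a large influence. The Gaussian approximation behind the ``Majority is Stablest'' theorem is therefore unavailable.

Our first theorem is a counterpart of revenue equivalence. Let $\DD$ be the expected absolute change that noise causes in a bidder's interim probability of winning, summed over bidders. This number depends only on the interim allocation. We show that every rule has noise sensitivity at least $\DD/(1+\delta)$, where $\delta$ bounds the probability that a report is altered. When type spaces are finite, a lottery over simple score auctions has the same interim allocation and noise sensitivity at most $\DD$. Both constants are best possible. The theorem holds for any number of bidders with independent types, under randomized response on equally likely types, under resampling from the prior, and under any reversible noise with $\delta\le1/2$. It also applies to multidimensional types and several goods with additive values. Public goods obey no such law: for the majority rule the analogue of $\DD$ grows like $\sqrt n$, while noise sensitivity is at most one.

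Our second theorem concerns the revenue-constrained program, for symmetric bidders under randomized response, with lotteries allowed. When values are convex in a bidder's rank, the large-market frontier is a straight line. It runs from the best constant rule to the highest-report auction, whose noise sensitivity tends to $2\delta/(1+\delta)$. This case includes the binary model of Pourbabaee and Echenique and uniformly distributed values. For any increasing values on finitely many types we find the top segment of the frontier. There the cheapest way to gain stability is either to cancel the sale at random or to give one bidder a first offer at a posted price. With finitely many types we also solve the program within a factor $1+\delta$, for every market size and revenue target, by subtracting a multiple of the bidder's rank from Myerson's virtual value.

A seller may be obliged to sell, and to treat bidders alike. Our third theorem shows that, with a continuum of types, such a seller faces no tradeoff between efficiency and stability. For every number of bidders and every noise level, selling to the highest report minimizes noise sensitivity among anonymous rules that always sell. No other implementable rule in this class does so.

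\paragraph{Related Literature.}
The objective and the treatment of incentives come from \citet{PE}, whose analysis rests on \citet{MOO}. Randomized response is due to \citet{Warner}; see \citet{KOV} for larger alphabets. Resampling from the prior is the truth-or-noise signal of \citet{LS}. Differential privacy entered auction design with \citet{MT}. More recently, \citet{Azize} find optimal locally private stopping rules for selecting one of $n$ values. These last two papers study value or revenue, and do not study the stability of the winner.

The closest mathematical work is on correlated sampling. The constant $2\delta/(1+\delta)$ is the error of the schemes of \citet{Broder}, \citet{KT} and \citet{Holenstein}. \citet{Bavarian} prove that a fixed priority order is the best way to select a common element from two independent, or positively correlated, random sets. In our language, they treat binary types and rules that must select a high report, which is the endpoint of our frontier in the binary case. We borrow two of their ideas: conditioning so that the two profiles become independent, and replacing a rule by a best response. The new ingredients are a conditioning that works for general types and noise (Lemma~\ref{lem:mix}) and an inequality that covers all rules (Lemma~\ref{lem:key}). Our third theorem must also account for a bidder who wins with two different reports, an event with no counterpart in correlated sampling.

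The representation of an interim allocation as a lottery over score auctions is known. It belongs to the line of work of \citet{Myerson}, \citet{Border}, \citet{MV} and \citet{CDW}. We include a short proof of the version that we use.

\section{Model}

\subsection{Mechanisms}

There are one good and $n$ bidders. Bidder $i$ has a type $x_i\in\cX_i$, and types are independent. A \emph{rule} is a measurable map $f:\prod_i\cX_i\to\{0,1,\dots,n\}$ that names the winner, with $0$ meaning no sale. A \emph{lottery} is a finitely supported distribution over rules. It is drawn independently of types and noise, and bidders report without seeing the draw. We use the letter $f$ for lotteries too. The \emph{interim allocation} of $f$ consists of the functions
\[
q_i(z)=\PP\big(f(z,x_{-i})=i\big),\qquad z\in\cX_i .
\]

\begin{definition}
A \emph{score auction} gives bidder $i$ a score that depends only on $i$ and on that bidder's report, and gives outcome $0$ the score zero. It selects the highest score, breaking ties in favor of the smallest index. If the type spaces are ordered and each score is nondecreasing in the report, the auction is \emph{monotone}.
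\end{definition}

\subsection{Noisy Reports}

Each message passes through a noisy channel, independently across bidders. Let $y_i$ be the report that the seller receives when bidder $i$ sends $x_i$. We consider three kinds of noise.

\begin{enumerate}[label=(N\arabic*)]
\item \emph{Randomized response.} Fix $K\in\{2,3,\dots,\infty\}$ and $0<\delta<1-1/K$. Types are uniform on the $K$ equally spaced points from $-1$ to $1$, or on $[-1,1]$ if $K=\infty$. With probability $\delta$ a message is replaced by a uniformly chosen \emph{other} type.
\item \emph{Resampling.} Each $\cX_i$ is finite and has its own full-support prior. With probability $\delta\in(0,1)$ a message is replaced by a fresh draw from that prior.
\item \emph{Reversible noise.} Each $\cX_i$ is finite and has its own full-support prior. The pairs $(x_i,y_i)$ and $(y_i,x_i)$ have the same law, and $\PP(y_i\ne z\mid x_i=z)\le\delta$ for every $z$, where $0<\delta\le1/2$.
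\end{enumerate}

In all three cases $(x_i,y_i)$ is exchangeable. Case (N1) with $K=2$ is the noise of \citet{PE}. For finite $K$ it is $\varepsilon$-differentially private with $e^\varepsilon=(K-1)(1-\delta)/\delta$. For $K=\infty$ it makes every report deniable, but it is not $\varepsilon$-differentially private for any finite $\varepsilon$.

\subsection{Preferences and Objectives}

Bidders have private values and quasilinear utility, and transfers depend on the received reports. A lottery is \emph{implementable} if some transfers make truthful messages a Bayes--Nash equilibrium and give every type a nonnegative interim payoff. These expectations include the bidder's own noise. We write $\Rev[f]$ for the largest expected revenue of such transfers.

The \emph{noise sensitivity} and the \emph{interim sensitivity} of $f$ are
\[
\NS[f]=\PP\big(f(x)\ne f(y)\big),\qquad
\DD[f]=\sum_{i=1}^n\E\big|q_i(x_i)-q_i(y_i)\big| .
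\]
In $\NS[f]$ the same draw of the lottery is applied to both profiles, so $\NS$ is linear in the lottery. Under (N1) a type is a centered rank, and we also use the expected rank of the winner,
\[
\XX[f]=\E\big[x_{f(x)}\big],\qquad\text{where }x_0:=0 .
\]

\section{Main Results}

\subsection{Interim Allocations and Noise Sensitivity}

Rules with the same interim allocation are interchangeable as far as incentives, revenue and surplus are concerned. They may differ widely in noise sensitivity. The first theorem locates the best of them.

\begin{theorem}[Sensitivity equivalence]\label{thm:equiv}
Assume \textup{(N1)}, \textup{(N2)} or \textup{(N3)}. For every $n$ and every lottery $f$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\NS[f]\ge \DD[f]/(1+\delta)$.
\item If the type spaces are finite, some lottery $g$ over score auctions has the same interim allocation as $f$ and satisfies $\NS[g]\le\DD[f]$.
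\end{enumerate}
Under \textup{(N1)}, for each $K$ and $\delta$, neither constant can be improved uniformly in $n$.
\end{theorem}

The weaker bound $\NS\ge\DD/2$ is elementary, since a change of winner affects at most two bidders. The exact constant is what allows us to identify optimal auctions below. The theorem makes no reference to values, so it also applies where optimal mechanisms have no closed form.

\begin{corollary}[Several goods]\label{cor:multi}
Assume \textup{(N1)}, \textup{(N2)} or \textup{(N3)} with finite type spaces. Suppose there are several goods and each type specifies additive values for them. Every implementable mechanism can be replaced by an implementable one that sells each good by a lottery over score auctions, with the same revenue, surplus and interim payoffs. The expected number of goods reassigned by noise grows by at most a factor $1+\delta$.
\end{corollary}

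Up to this factor, then, minimizing the number of reassigned goods is a linear program in interim allocations and payments.

\subsection{Revenue and Noise Sensitivity}

In this subsection we assume (N1). A bidder of type $z$ has value $v(z)$, where $v$ has a positive continuous derivative on $[-1,1]$. The seller's program is
\begin{equation}\label{eq:program}
\cV_n(R)=\inf\big\{\NS[f]:\ f\text{ is an implementable lottery and }\Rev[f]\ge R\big\}.
\end{equation}
Put $\rho=1-\delta K/(K-1)>0$, which means $1-\delta$ if $K=\infty$, and define
\begin{equation}\label{eq:w}
w(z)=\rho\,v(z)+(1-\rho)\,v(-1),\qquad \bar R=w(1),\qquad
s=\min\Big\{\bar R,\ \inf_{z<1}\frac{2(\bar R-w(z))}{1-z}\Big\},
\end{equation}
where the infimum is over types. We shall see that $w(z)$ is the revenue per sale at the posted price $v(z)$, net of the compensation that noise makes necessary. Thus $\bar R$ is the most that a large market can yield. We assume $\bar R>0$, which gives $s>0$.

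\begin{definition}
The \emph{highest-report auction} $h_n$ always sells to the highest report, breaking ties in favor of the smallest index. The \emph{first-offer auction} $h_{n,z}$ sells to bidder $1$ if that bidder's report is at least $z$, and otherwise runs $h_{n-1}$ among the others. We write $p_z=\PP(x_1\ge z)$ and $R_z=p_zw(z)+(1-p_z)\bar R$.
\end{definition}

\begin{theorem}[The frontier]\label{thm:frontier}
Under the assumptions of this subsection, let
\[
\ell(R)=\frac{2\delta}{1+\delta}\Big(1-\frac{\bar R-R}{s}\Big).
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cV_n(R)\ge\ell(R)$ for every $n$ and $R$.
\item If $s=\bar R$, then $\cV_n(R)\to\ell(R)$ for $0\le R<\bar R$, and lotteries between $h_n$ and no sale are asymptotically optimal. If $s=2(\bar R-w(z))/(1-z)$ for a type $z<1$, then $\cV_n(R)\to\ell(R)$ for $R_z\le R<\bar R$, and lotteries between $h_n$ and $h_{n,z}$ are asymptotically optimal.
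\item If $v$ is convex or $K=2$, then, with $R_{\min}=\max\{v(-1),0\}$,
\[
\lim_{n\to\infty}\cV_n(R)=\frac{2\delta}{1+\delta}\cdot\frac{R-R_{\min}}{\bar R-R_{\min}}
\qquad\text{for }R_{\min}\le R<\bar R .
\]
\end{enumerate}
\end{theorem}

For finite $K$, one of the two cases in (b) always applies. Part (c) describes the whole frontier, because a constant rule earns $R_{\min}$ with no sensitivity. For example, take the binary values $v(z)=(b+z)/2$ of \citet{PE}, with $b\in[0,1]$ and $4\delta<1+b$. Then $\bar R=(1+b)/2-2\delta$, and the frontier is
\[
\lim_{n\to\infty}\cV_n(R)=\frac{4\delta R}{(1+\delta)(1+b-4\delta)} .
\]

For finite $K$ we can treat every $v$, $n$ and $R$ at the cost of a factor $1+\delta$. Define the virtual value $\psi$ by requiring $\E[\psi(x_1)\mid x_1\ge z]=w(z)$ for all types $z$.

\begin{corollary}[Adjusted virtual values]\label{cor:myerson}
Under the assumptions of this subsection, let $K$ be finite and let $R\ge0$ be feasible with $n$ bidders. There is a lottery $g$ over at most two monotone score auctions such that
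\[
\Rev[g]\ge R\qquad\text{and}\qquad \NS[g]\le(1+\delta)\,\cV_n(R).
\]
For some $\lambda\ge0$, both auctions maximize $\sum_i\E[(\lambda\psi(x_i)-x_i)\,q_i(x_i)]$ among implementable rules.
\end{corollary}

\subsection{Anonymous Auctions}

The rules above gain stability by withholding the good or by favoring a bidder. We now exclude both devices. A rule is \emph{anonymous} if, whenever the reports are distinct, the winning report depends only on the set of reports.

\begin{theorem}[The stablest anonymous auction]\label{thm:anon}
Assume \textup{(N1)} with $K=\infty$, and let $n\ge2$. Every anonymous rule $f$ that always sells satisfies
\[
\NS[f]\ \ge\ \NS[h_n]=\frac{n-1}{n}\,\E\Big[\frac{2J}{n+J}\Big],\qquad J\sim\mathrm{Bin}(n,\delta).
\]
Equality holds if and only if $f(x)=\arg\max_i u(x_i)$ almost surely, for some function $u$ such that $u(x_1)$ has no atoms. An implementable $f$ attains equality only if $f=h_n$ almost surely.
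\end{theorem}

Section~\ref{sec:impl} treats incentives, and Section~\ref{sec:noise} develops the main inequality. Section~\ref{sec:proofs} combines them to prove the theorems.

\section{Implementation under Noise}\label{sec:impl}

Under (N1), a nondecreasing $q_i$ is almost everywhere a mixture of thresholds, $q_i(\cdot)=\int\one\{\cdot\ge z\}\,\dd q_i(z)$, where $\dd q_i$ has an atom of size $q_i(-1)$ at $-1$. Define a measure on types by
\[
\sigma_f(\dd z)=p_z\sum_i\dd q_i(z).
\]

\begin{lemma}[Revenue]\label{lem:rev}
Assume \textup{(N1)} and values $v$ as above. A lottery $f$ is implementable if and only if every $q_i$ is nondecreasing. In that case the total mass of $\sigma_f$ is the probability of a sale, and
\[
\Rev[f]=\int w\,\dd\sigma_f,\qquad \XX[f]=\int\frac{1+z}{2}\,\sigma_f(\dd z).
\]
\end{lemma}

\begin{proof}
The channel is the same as one that keeps a message with probability $\rho$ and otherwise draws a uniform type. A bidder who sends $z$ therefore wins with probability $\rho q_i(z)+(1-\rho)\E q_i$. Interim payments are transformed by the same map, which is invertible and preserves means. So the seller faces an ordinary screening problem with this transformed allocation. By \citet{Myerson}, it is implementable exactly when it is nondecreasing, and the largest expected payment is that of the corresponding mixture of posted prices:
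\[
\rho\int v(z)\,p_z\,\dd q_i(z)+(1-\rho)\,v(-1)\,\E q_i .
\]
Now use $\E q_i=\int p_z\,\dd q_i(z)$ and sum over $i$. The formula for $\XX$ follows from $\E[x_i\mid x_i\ge z]=(1+z)/2$.
\end{proof}

\begin{lemma}[Score auctions suffice]\label{lem:score}
Let the type spaces be finite and linearly ordered. If every $q_i$ of a lottery is nondecreasing, then some lottery over monotone score auctions has the same interim allocation.
\end{lemma}

\begin{proof}
Take any functions $g_i:\cX_i\to\mathbb R$. Let $\bar g_i$ be the ironed version of $g_i$, that is, its $L^2$ projection onto the nondecreasing functions. Then $\E[g_iq]\le\E[\bar g_iq]$ for every nondecreasing $q$, with equality if $q$ is a function of $\bar g_i$. The auction with scores $\bar g_i$ is monotone, and its interim allocation $q_i^*$ is a function of $\bar g_i$. Hence
\[
\sum_i\E[g_iq_i]\le\sum_i\E[\bar g_iq_i]\le\sum_i\E[\bar g_iq_i^*]=\sum_i\E[g_iq_i^*].
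\]
So no hyperplane strictly separates $(q_i)$ from the finitely many interim allocations of monotone score auctions.
\end{proof}

\section{Noise in the Allocation Rule}\label{sec:noise}

Fix any linear order $\prec$ on each type space (a Borel order if $K=\infty$). Let $\sgn(z,z')$ be $1$, $0$ or $-1$ according as $z\succ z'$, $z=z'$ or $z\prec z'$.

\subsection{Steep Distributions}

We shall represent the true and the noisy report as independent draws from a hidden distribution. Many such representations exist. We need one in which each atom is large relative to the mass below it.

\begin{definition}
A finitely supported distribution $\nu$ on an ordered set is \emph{steep} if
\[
\nu(\{z\})\ge(1-\delta)\,\nu(\{z':z'\preceq z\})\qquad\text{for every atom }z .
\]
\end{definition}

\begin{lemma}[Representation of the noise]\label{lem:mix}
Under \textup{(N1)}, \textup{(N2)} or \textup{(N3)}, there is a random steep distribution $\nu_i$ on $\cX_i$ such that $(x_i,y_i)$ has law $\E[\nu_i\otimes\nu_i]$.
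\end{lemma}

The construction is in Appendix~\ref{app:mix}. The next lemma explains the definition.

\begin{lemma}[Independent profiles]\label{lem:key}
Let $\nu_0,\dots,\nu_n$ be steep, and let $x$ and $y$ be independent, each with law $\prod_i\nu_i$. Put $\phi_i(z)=\E[\sgn(z,y_i)]$. Every map $f$ into $\{0,\dots,n\}$ satisfies
\[
\PP\big(f(x)\ne f(y)\big)\ \ge\ \frac{2}{1+\delta}\,\E\big[\phi_{f(x)}(x_{f(x)})\big].
\]
\end{lemma}

\begin{proof}
Let $\kappa=2/(1+\delta)$ and $\mu_i=\PP(f(x)=i)$. We must show that
\[
\Psi(f):=\sum_i\mu_i^2+\kappa\,\E\big[\phi_{f(x)}(x_{f(x)})\big]\le1 .
\]
Let $g(x)$ be the smallest $i$ that maximizes $2\mu_i+\kappa\phi_i(x_i)$, and let $\mu_i'=\PP(g(x)=i)$. Since $(\mu_i')^2\ge\mu_i^2+2\mu_i(\mu_i'-\mu_i)$, we have $\Psi(g)\ge\Psi(f)$. It suffices to bound $\Psi(g)$.

List all pairs $(i,z)$, with $z$ an atom of $\nu_i$, in decreasing order of $2\mu_i+\kappa\phi_i(z)$, breaking ties by index. The function $\phi_i$ is strictly increasing on the atoms of $\nu_i$, so these atoms appear in decreasing order. The rule $g$ selects the first listed pair $(i,z)$ with $x_i=z$.

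If the $k$th pair is $(i,z)$, put
\[
t_k=\nu_i(\{z':z'\preceq z\}),\qquad \eta_k=\nu_i(\{z\})/t_k\ \ge\ 1-\delta .
\]
Let $T_k$ be the probability that no earlier pair is realized. By independence, $T_k$ is the product, over all indices, of the masses of their atoms not listed before step $k$. Hence $T_k\le t_k$ and $T_{k+1}=T_k(1-\eta_k)$. The $k$th pair is selected with probability $m_k=T_k\eta_k$, and $\sum_km_k=1$. Moreover,
\[
\phi_i(z)=t_k(1-\eta_k)-(1-t_k)=t_k(2-\eta_k)-1 .
\]
An earlier pair belonging to $i$ can be selected only if $x_i\succ z$, which has probability $1-t_k$. Expanding each $(\mu_i')^2$ as the square of a sum of $m_k$'s therefore gives
\begin{align*}
\Psi(g)&\le\sum_km_k\Big[m_k+2(1-t_k)+\kappa\big(t_k(2-\eta_k)-1\big)\Big]\\
&=2-\kappa+\sum_km_k\Big[m_k-t_k\big(2-\kappa(2-\eta_k)\big)\Big].
\end{align*}
Steepness says exactly that $2-\kappa(2-\eta_k)\ge0$. We may thus replace $t_k$ by the smaller number $T_k$, and obtain
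\[
\Psi(g)\le2-\kappa+(\kappa-1)\sum_kT_k^2\,\eta_k(2-\eta_k)
=2-\kappa+(\kappa-1)\sum_k\big(T_k^2-T_{k+1}^2\big)=1.\qedhere
\]
\end{proof}

\subsection{Linear Bounds on Noise Sensitivity}

Define a signed version of interim sensitivity,
\[
\LL[f]=\sum_{i=1}^n\E\big[(q_i(x_i)-q_i(y_i))\sgn(x_i,y_i)\big]
=2\sum_{i=1}^n\E\big[\one\{f(x)=i\}\sgn(x_i,y_i)\big].
\]
The two expressions agree by exchangeability. The functional $\LL$ is linear in the lottery, and it equals $\DD$ when every $q_i$ is nondecreasing.

\begin{proposition}\label{prop:linear}
Under \textup{(N1)}, \textup{(N2)} or \textup{(N3)}, every lottery satisfies $\NS[f]\ge\LL[f]/(1+\delta)$. Every lottery over monotone score auctions satisfies $\NS[f]\le\LL[f]$.
\end{proposition}

\begin{proof}
By linearity it is enough to consider a single rule. Draw $\nu_1,\dots,\nu_n$ independently as in Lemma~\ref{lem:mix}, and then draw $x$ and $y$ independently from their product. This gives $(x,y)$ the correct law. Let $\nu_0$ be a point mass, which is steep and has $\phi_0=0$. Lemma~\ref{lem:key} yields
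\[
\PP\big(f(x)\ne f(y)\mid\nu\big)\ge\frac{2}{1+\delta}\sum_{i=1}^n\E\big[\one\{f(x)=i\}\sgn(x_i,y_i)\mid\nu\big].
\]
Taking expectations proves the first claim.

For the second, change $x$ into $y$ one coordinate at a time. At step $i$ the other coordinates follow their priors and are independent of $(x_i,y_i)$. In a score auction, the outcome changes at this step only if bidder $i$ starts or stops winning. By monotonicity, the probability of that event is the $i$th term in the first expression for $\LL[f]$. A union bound finishes the proof.
\end{proof}

Under (N1) with the usual order, a direct count gives $\E[\sgn(x_i,y_i)\mid x_i]=\delta x_i$. Hence $\LL=2\delta\XX$, and every lottery satisfies
\begin{equation}\label{eq:rank}
\NS[f]\ \ge\ \frac{2\delta}{1+\delta}\,\XX[f].
\end{equation}

\subsection{Highest-Report and First-Offer Auctions}

We first record a formula for $K=\infty$. Let $f$ be anonymous and always sell, and let $c(A)\in A$ be the winning report in an $n$-element set $A$. Let $A$ and $B$ be the sets of true and received reports, and let $J=|A\setminus B|\sim\mathrm{Bin}(n,\delta)$. Define
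\[
\alpha_j=\PP\big(c(A)=c(B)\mid J=j\big),\qquad
\beta_j=\PP\big(c(A)\in B,\ c(B)\in A\mid J=j\big).
\]
The winner is unchanged in two cases. Either the same report wins, or $c(A)\notin B$ and $c(B)\notin A$ are the two reports of one bidder. Given $J=j$, each of the events $c(A)\notin B$ and $c(B)\notin A$ has probability $j/n$, so both occur with probability $2j/n-1+\beta_j$. Given $A$ and $B$, the bidders match $A\setminus B$ to $B\setminus A$ uniformly at random. Thus, for $j\ge1$,
\begin{equation}\label{eq:agree}
\PP\big(f(x)=f(y)\mid J=j\big)=\alpha_j+\frac1j\Big(\frac{2j}{n}-1+\beta_j\Big).
\end{equation}
For $h_n$, both $\alpha_j$ and $\beta_j$ equal $\gamma_j:=(n-j)/(n+j)$, the probability that the maximum of $A\cup B$ lies in $A\cap B$. Substituting gives
\begin{equation}\label{eq:hn}
\NS[h_n]=\frac{n-1}{n}\,\E\Big[\frac{2J}{n+J}\Big].
\end{equation}

\begin{proposition}\label{prop:tight}
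Assume \textup{(N1)} and fix a type $z$. As $n\to\infty$, we have $\Rev[h_n]\to\bar R$ and $\Rev[h_{n,z}]\to R_z$. Also $\XX[h_n]\to1$ and $\XX[h_{n,z}]\to p_z(1+z)/2+1-p_z$. Both auctions attain equality in \eqref{eq:rank} in the limit.
\end{proposition}

\begin{proof}
The highest type tends to $1$, so $\XX[h_n]\to1$. By Lemma~\ref{lem:rev}, $\sigma_{h_n}$ is a probability measure that concentrates at $1$. The measure of $h_{n,z}$ is an atom $p_z$ at $z$ plus $(1-p_z)\sigma_{h_{n-1}}$. This gives the other three limits.

Next we show that $\NS[h_n]\to2\delta/(1+\delta)$. For $K=\infty$ this follows from \eqref{eq:hn}. For finite $K$, both profiles contain a top report except with probability at most $2(1-1/K)^n$. When they do, the winner is unchanged exactly if the first bidder with $x_i=1$ or $y_i=1$ has $x_i=y_i=1$. Given that such a bidder exists, this has probability $(1-\delta)/(1+\delta)$.

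For $h_{n,z}$, put $a=\E[x_1\one\{x_1\ge z\}]=p_z(1+z)/2$. By exchangeability,
\[
\PP(x_1\ge z>y_1)=\E\big[\one\{x_1\ge z\}\sgn(x_1,y_1)\big]=\delta a .
\]
So bidder $1$ wins in exactly one profile with probability $2\delta a$, and in neither with probability $1-p_z-\delta a$. Therefore
\[
\NS[h_{n,z}]\to2\delta a+(1-p_z-\delta a)\frac{2\delta}{1+\delta}
=\frac{2\delta}{1+\delta}\,(a+1-p_z).\qedhere
\]
\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:equiv} and Corollary~\ref{cor:multi}}

Order the types of bidder $i$ by the value of $q_i$, breaking ties by a fixed order (the usual one if $K=\infty$). Then $\LL[f]=\DD[f]$, and (a) is the first claim of Proposition~\ref{prop:linear}. With finite type spaces, Lemma~\ref{lem:score} gives a lottery $g$ over monotone score auctions with the same interim allocation. The second claim of the proposition gives $\NS[g]\le\LL[g]=\DD[f]$, which is (b).

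Now assume (N1). By Proposition~\ref{prop:tight}, $\NS[h_n]/\DD[h_n]\to1/(1+\delta)$, so (a) is sharp. For (b), let $f$ sell to bidder $1$ if $x_1>0$ and otherwise not sell. If $g$ has the same interim allocation, conditioning on $(x_1,y_1)$ gives
\[
\NS[g]\ge\E\big|\one\{g(x)=1\}-\one\{g(y)=1\}\big|\ge\E\big|q_1(x_1)-q_1(y_1)\big|=\DD[f]>0 .
\]

For the corollary, apply (b) to each good and keep the interim payments. With additive values, the payoff of every type from every message depends only on interim allocations and payments, and so do revenue and surplus. For each good, (a) and (b) give $\NS[g]\le(1+\delta)\NS[f]$. Sum over the goods.\qed

\subsection{Proof of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:myerson}}

By the definition of $s$, we have $\bar R-s\ge0$ and
\[
w(z)\le\bar R-s+s\,\frac{1+z}{2}\qquad\text{for every type }z .
\]
Integrate against $\sigma_f$, whose mass is at most one. Lemma~\ref{lem:rev} gives
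\begin{equation}\label{eq:revbound}
\Rev[f]\le\bar R-s+s\,\XX[f]
\end{equation}
for every implementable lottery. Together with \eqref{eq:rank}, this proves (a).

By Proposition~\ref{prop:tight}, $h_n$ attains equality in both \eqref{eq:rank} and \eqref{eq:revbound} in the limit. So does the no-sale rule when $s=\bar R$, and so does $h_{n,z}$ when $s=2(\bar R-w(z))/(1-z)$. Take $R$ in the relevant range and $R'\in(R,\bar R)$. A lottery with fixed weights on the two relevant rules has revenue tending to $R'$ and noise sensitivity tending to $\ell(R')$. It is feasible in \eqref{eq:program} for large $n$. Letting $R'$ decrease to $R$ proves (b).

If $v$ is convex or $K=2$, the infimum in \eqref{eq:w} is attained at $z=-1$. Since $w(-1)=R_{-1}=v(-1)$, we get $s=\bar R-R_{\min}$, and (c) follows from (b).

For the corollary, Lemmas~\ref{lem:rev} and~\ref{lem:score} show that the pairs $(\Rev[f],\XX[f])$ of implementable lotteries form a polygon whose vertices come from monotone score auctions. The polygon contains the origin and a point with positive revenue, and it lies in the half-plane $\XX\ge0$. Its lower boundary is therefore nondecreasing over nonnegative revenues. The point of this boundary with revenue $R$ lies on an edge of slope $\lambda\ge0$. Let $g$ be the corresponding lottery over the two endpoints. Both endpoints maximize
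\[
\lambda\Rev[f]-\XX[f]=\sum_i\E\big[(\lambda\psi(x_i)-x_i)\,q_i(x_i)\big].
\]
For every $f$ that is feasible in \eqref{eq:program}, Proposition~\ref{prop:linear} gives
\[
\NS[g]\le2\delta\,\XX[g]\le2\delta\,\XX[f]\le(1+\delta)\,\NS[f].
\]
Taking the infimum over $f$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:anon}}

The value of $\NS[h_n]$ is \eqref{eq:hn}. The rest of the proof has three steps: (i) an inequality for reports drawn from a finite pool; (ii) an average over pool sizes that recovers the noise; and (iii) the case of equality.

\subsubsection*{Step (i)}

Formula \eqref{eq:agree} involves both $\alpha_j$ and $\beta_j$, and the highest-report auction need not maximize $\beta_j$ alone. The following lemma, proved in Appendix~\ref{app:choice}, controls their sum.

\begin{lemma}[Choice from a finite pool]\label{lem:choice}
Let $c$ choose an element from each $n$-element subset of a finite pool, and let $A$ and $B$ be independent uniform $n$-element subsets. The quantity
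\[
\Lambda(c)=\PP\big(c(A)=c(B)\big)+\PP\big(c(A)\in B,\ c(B)\in A\big)
\]
is maximal if and only if $c$ always chooses the top element under some linear order of the pool.
\end{lemma}

Put $e_j=(\alpha_j+\beta_j)/2-\gamma_j$, so that $e_0=0$. For $M\ge1$, draw a pool of $n+M$ independent uniform types, and then draw $A$ and $B$ from it as in the lemma. The probability that $|A\setminus B|=j$ is proportional to $\binom nj\binom Mj$. On that event, $(A,B)$ has the law of the true and received report sets given $J=j$. Comparing $c$ with the choice of the maximum in each pool, we obtain
\begin{equation}\label{eq:pool}
\sum_{j=1}^n\binom nj\binom Mj e_j\le0\qquad\text{for every }M\ge1 .
\end{equation}

\subsubsection*{Step (ii)}

By \eqref{eq:agree}, given $J=j\ge1$, the agreement probability of $f$ minus that of $h_n$ is
\[
(\alpha_j-\gamma_j)+\frac{\beta_j-\gamma_j}{j}
=\Big(1+\frac1j\Big)e_j-\Big(1-\frac1j\Big)\frac{\beta_j-\alpha_j}{2}
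\le\Big(1+\frac1j\Big)e_j ,
\]
because $\alpha_j\le\beta_j$. The negative binomial series and the identity $\frac1M\binom Mj=\frac1j\binom{M-1}{j-1}$ give
\[
\sum_{M\ge1}\delta^M\Big(1-\delta+\frac1M\Big)\binom Mj=\Big(1+\frac1j\Big)\Big(\frac{\delta}{1-\delta}\Big)^j .
\]
Averaging over $J$ and using \eqref{eq:pool}, we conclude that
\[
\NS[h_n]-\NS[f]\le(1-\delta)^n\sum_{M\ge1}\delta^M\Big(1-\delta+\frac1M\Big)\sum_{j=1}^n\binom nj\binom Mj e_j\le0 .
\]

\subsubsection*{Step (iii)}

If $u(x_1)$ has no atoms, the derivation of \eqref{eq:hn} applies to $\arg\max_iu(x_i)$, so this rule attains equality.

Conversely, suppose $\NS[f]=\NS[h_n]$. Then \eqref{eq:pool} is an equality for every $M$. Let $z_1,z_2,\dots$ be independent uniform types. By Lemma~\ref{lem:choice}, almost surely, for every $N>n$, the choice $c$ follows a linear order on $\{z_1,\dots,z_N\}$. Among the $n$-element subsets of this pool that contain $z_i$, let $U_{N,i}$ be the fraction in which $z_i$ is chosen. Then
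\[
U_{N,i}=\binom{k-1}{n-1}\Big/\binom{N-1}{n-1},
\]
where $k$ is the position of $z_i$ from the bottom of the order. By the strong law for $U$-statistics, $U_{N,i}\to q(z_i)$ almost surely, where $q$ is the bidders' common interim allocation.

The element chosen from $\{z_1,\dots,z_n\}$ maximizes $U_{N,i}$ over $i\le n$ for every $N$, so it maximizes $q(z_i)$. By exchangeability, $U_{N,1}$ has the law of the displayed ratio with $k$ uniform on $\{1,\dots,N\}$. Hence $q(z_1)$ is distributed as the $(n-1)$st power of a uniform variable on $[0,1]$, and has no atoms. We may therefore take $u=q$. If $f$ is implementable, then $q$ is nondecreasing, and so $f=h_n$ almost surely.\qed

\subsection{Additional Remarks}

\begin{remark}[Deterministic rules]
Let $K=\infty$, and let $v$ be affine with $v(-1)\ge0$, so that values are uniform on a nonnegative interval. Then every $z<1$ qualifies in Theorem~\ref{thm:frontier}(b), and $R_z$ ranges over $[R_{\min},\bar R)$. First-offer auctions alone trace the limiting frontier, and no lottery is needed.
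\end{remark}

\begin{remark}[Surplus]
Under (N1), the expected true value of the winner of an implementable lottery is $\int w^S\,\dd\sigma_f$, where
\[
w^S(z)=\rho\,\E[v(x_1)\mid x_1\ge z]+(1-\rho)\,\E[v(x_1)] .
\]
Parts (a) and (b) of Theorem~\ref{thm:frontier} therefore hold for a surplus target, with $w^S$ in place of $w$ and the same proof.
\end{remark}

\section{Conclusion}

For a private good with finitely many types, and under the noise considered here, the least attainable noise sensitivity is fixed by the interim allocation up to a factor $1+\delta$. The usual tools of auction design can then be applied to it. Under randomized response, the exact constant also identifies optimal auctions in large markets.

Some questions remain. When values are not convex in rank, Theorem~\ref{thm:frontier} may cover only the top of the frontier. For finite $K$ the remainder is determined only within a factor $1+\delta$. We do not know whether Theorem~\ref{thm:anon} extends to several identical units. Finally, our arguments require true and received reports to be exchangeable, so they do not cover channels that shift the distribution of reports.

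\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

We drop the index $i$ and write $\pt_z$ for the point mass at $z$.

\paragraph{Case (N1).}
Let $N=\lceil1/(1-\delta)\rceil$. Then $2\le N\le K$ and $1/N\le1-\delta<1/(N-1)$. Draw $N$ distinct types uniformly and label them $z_1\prec\dots\prec z_N$. Randomized response on this random set, with replacement probability $\delta$, has the same overall law as randomized response on the whole type space. So it suffices to represent the former.

Put $\theta=\delta/(N-1)$ and $c_j=1-(j-1)\theta$ for $1\le j\le N+1$. Then $c_j\ge1-\delta$ for $j\le N$, and $c_{N+1}\ge0$. Define
\[
\nu^{(j)}=c_j\,\pt_{z_j}+\theta\sum_{l<j}\pt_{z_l},\qquad 1\le j\le N .
\]
Each $\nu^{(j)}$ is steep. Its top atom has mass $c_j\ge1-\delta$, and an atom $z_l$ with $l<j$ carries a fraction $1/l\ge1/(N-1)>1-\delta$ of the mass at or below it.

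Choose weights $a_N,\dots,a_1$, in this order, so that $\sum_ja_j\nu^{(j)}$ is uniform:
\[
a_jc_j+\theta\sum_{m>j}a_m=\frac1N .
\]
Then $a_N>0$, and subtracting consecutive equations gives $a_{j-1}c_{j-1}=a_jc_{j+1}$. So the weights are nonnegative. They sum to one, as we see by comparing total masses.

Let $l<j$. Every $\nu^{(m)}$ that gives positive mass to $z_j$ gives mass $\theta$ to $z_l$. Hence $\sum_ma_m\,\nu^{(m)}\otimes\nu^{(m)}$ gives mass $\theta/N$ to $(z_j,z_l)$ and to $(z_l,z_j)$. Its marginals are uniform, so it is the required law.

\paragraph{Case (N2).}
Take the representation for $K=\infty$ with the usual order. Push it forward by a nondecreasing map from $[-1,1]$ to $(\cX,\prec)$ that carries the uniform law to the prior. Such a map only merges consecutive atoms, which preserves steepness.

\paragraph{Case (N3).}
For each pair $z\succ z'$, give the steep distribution $(1-\delta)\pt_z+\delta\,\pt_{z'}$ the weight
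\[
\frac{\PP(x=z,\ y=z')}{\delta(1-\delta)} .
\]
By exchangeability, the resulting mixture of products agrees with the law of $(x,y)$ off the diagonal. Since $\delta\le1/2$, its mass at $(z,z)$ satisfies
\begin{align*}
\frac{1-\delta}{\delta}\,\PP(x=z,\ y\prec z)+\frac{\delta}{1-\delta}\,\PP(x=z,\ y\succ z)
&\le\frac{1-\delta}{\delta}\,\PP(x=z,\ y\ne z)\\
&\le(1-\delta)\,\PP(x=z)\ \le\ \PP(x=y=z).
\end{align*}
Make up the difference by putting weight on $\pt_z$, which is steep. The mixture now equals the law of $(x,y)$, so its weights sum to one.\qed

\subsection{Proof of Lemma~\ref{lem:choice}}\label{app:choice}

We use induction on the size $N$ of the pool. The case $N=n$ is trivial. For $N>n$, let $\mu_a=\PP(c(A)=a)$, and let $t$ be an element with the largest $\mu_t$. Define $c'$ to choose $t$ whenever it is present, and to agree with $c$ otherwise. The two choices differ on the family $V=\{A:t\in A,\ c(A)\ne t\}$. Put
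\[
d_a=\PP(A\in V,\ c(A)=a),\qquad d=\sum_{a\ne t}d_a,\qquad p=\frac nN=\mu_t+d .
\]

The first term of $\Lambda$ is $\sum_a\mu_a^2$. Passing to $c'$ increases it by
\[
2\mu_td+d^2-\sum_{a\ne t}\big(2\mu_ad_a-d_a^2\big)\ \ge\ d^2+\sum_{a\ne t}d_a^2 .
\]
The second term changes only on pairs $(A,B)$ with a member in $V$. Under $c$, these pairs contribute at most $2\,\PP(A\in V,\ c(A)\in B)=2dp$. Under $c'$, such a pair contributes whenever both sets contain $t$, so together they contribute at least $p^2-\mu_t^2=2dp-d^2$. The second term thus falls by at most $d^2$. Altogether,
\[
\Lambda(c')\ge\Lambda(c)+\sum_{a\ne t}d_a^2 .
\]

A maximizer must therefore choose $t$ whenever it is present. For such a choice, a pair of sets contributes $2$ to $\Lambda$ if both contain $t$, and $0$ if exactly one does. The remaining pairs form the same problem on the pool without $t$. By induction, every maximizer follows a linear order. All linear orders give the same value by symmetry, so all of them are maximizers.\qed

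\end{document}
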